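# V-Robustness on a Neighbourhood Implies B-Robustness for Every Differentiable Functional

Claude

*Autonomous unpublished manuscript*

**Summary.** A location M-estimator whose change-of-variance curve is bounded above has a bounded influence curve. We prove this implication for every differentiable real functional on an arbitrary sample space, provided the bound holds uniformly on a total variation neighbourhood. A bound at the model, or on a whole gross-error neighbourhood, is not sufficient. The proof gives a sharp inequality for the bias under a finite amount of contamination. When the bound is imposed at all distributions, Hampel's optimal influence curves are shown to be optimally V-robust among all differentiable functionals with bounded variance that are Fisher-consistent to first order.

## 1. Introduction and Definitions

Rousseeuw (1981) measured the stability of the asymptotic variance $V$ of a location M-estimator by the change-of-variance curve (CVC). This is the derivative of $\log V$ under contamination, a notion he attributes to Hampel. He proved that an upper bound on the CVC (*V-robustness*) forces the influence curve of Hampel (1974) to be bounded (*B-robustness*). He also proved that the Huber estimators, known to be most efficient under a bound on the influence curve, are most efficient under a bound on the CVC. If $\kappa^*$ is the supremum of the CVC and $\gamma^*$ the gross-error sensitivity, the first result has the quantitative form
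$$\gamma^*\le\{(\kappa^*-1)V\}^{1/2}\tag{1.1}$$
(Hampel et al., 1986, Sect. 2.5).

The theory has since been developed for redescending M-estimators (Hampel, Rousseeuw and Ronchetti, 1981), R-estimators (Ronchetti and Yen, 1984), regression (Ronchetti and Rousseeuw, 1985) and scale (Genton and Rousseeuw, 1995). As far as we know, every proof that V-robustness implies B-robustness starts from an explicit formula for the CVC in one class of estimators. This leaves open whether the implication is a feature of these formulas or a general principle.

In Sect. 2 we show that it holds for every differentiable functional, provided V-robustness is required uniformly on a neighbourhood. No estimating equation, model or equivariance is needed. Two examples show that the neighbourhood is essential. In Sect. 3 we solve the corresponding extremal problem when the bound is imposed at all distributions.

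The method is a comparison argument of the kind used for Hamilton–Jacobi equations (Crandall and Lions, 1983). Its closest analytic relative is the theorem that differentiable solutions of $|\nabla u|=1$ have a locally Lipschitz gradient (Caffarelli and Crandall, 2010; see also Ignat, 2024). Our comparison function is a hyperbolic cotangent, as in Rousseeuw's proof.

Let $\mathcal P$ be the set of probability measures on a measurable space. Put
$$\rho(F,G)=\sup_A|F(A)-G(A)|,\qquad d(F,G)=2\arccos\int\sqrt{dF\,dG}.$$
These are the total variation and Fisher–Rao metrics. They satisfy $1-\cos(d/2)\le\rho\le d/2$, so they define the same topology. Whenever a contaminating distribution $H$ is given, we write
$$F_t=(1-t)F+tH .$$
The standard normal distribution and its density are $\Phi$ and $\phi$.

**Definition 1.** A real functional $T$ is *differentiable* on a convex set $\mathcal G\subset\mathcal P$ if:

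(i) for all $G,G'\in\mathcal G$, the map $s\mapsto T((1-s)G+sG')$ is continuous on $[0,1]$;

(ii) for each $G\in\mathcal G$ there is $\Omega_G\in L^2(G)$ with $\int\Omega_G\,dG=0$ such that, for every bounded $h$ with $\int h\,dG=0$, the value $T((1+sh)G)$ is defined for small $|s|$ and equals
$$T(G)+s\int\Omega_Gh\,dG+o(s).$$

We then put $V(G)=\int\Omega_G^2\,dG$.

If an estimator of $T$ is regular and asymptotically linear in the nonparametric model, then $\Omega_G$ is its influence curve and $V(G)$ its asymptotic variance (van der Vaart, 1998, Chap. 25). We do not assume second derivatives, nor the existence of the influence curve at points where $G$ has no mass.

The gross-error sensitivity at $P$ is
$$\gamma^*(T,P)=\sup_H\ \limsup_{t\downarrow0}|T(P_t)-T(P)|/t ,$$
and $T$ is *B-robust at* $P$ if it is finite. Taking $H=\delta_x$ shows that $\gamma^*$ bounds Hampel's influence curve wherever the latter exists. Taking $H=P(\cdot\mid A)$ shows that $|\Omega_P|\le\gamma^*$ almost everywhere.

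**Definition 2.** $T$ is *V-robust near* $P$ if there are $0<r<\frac12$ and $0\le C<\infty$ such that $T$ is differentiable on $\{G:\rho(G,P)<2r\}$ and
$$V(F_t)\le V(F)+Ct\,(1+V(F))\tag{1.2}$$
for all $F$ with $\rho(F,P)<r$, all $H$, and $0\le t\le r$.

Only increases of the variance are restricted, as in the classical definition. To see the connection, let $\Xi(H;F)$ be the right derivative of $\log V(F_t)$ at $t=0$, so that $x\mapsto\Xi(\delta_x;F)$ is the CVC at $F$. The right derivative at a general $t$ is $\Xi(H;F_t)/(1-t)$. Suppose that on a $\rho$-ball $\log V$ is continuous along segments and $\Xi\le\kappa$. Integration then gives
$$V(F_t)\le(1-t)^{-\kappa}V(F)\tag{1.3}$$
whenever $F$ and $F_t$ lie in the ball, and (1.2) follows.

For instance, take a location M-estimator with an odd, twice continuously differentiable $\psi$ such that $\psi'>0$ and $\psi,\psi',\psi''$ are bounded. It is V-robust near every $P$. The corners of Huber's $\psi$ have to be rounded before Definition 2 applies.

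## 2. V-robustness and B-robustness for General Functionals

**Theorem 1.** *If $T$ is V-robust near $P$, then $T$ is B-robust at $P$.*

We derive this from an inequality for finite contamination. Someone who could recognize and discard the outliers in a sample from $F_t$ would obtain the asymptotic variance $V(F)/(1-t)$. The inequality bounds the bias in terms of the excess over this value. For $0<R\le\pi$ put
$$U_R=\{F\ll P:\ d(F,P)<R\}.$$
This set is convex, because $\int\sqrt{dF\,dP}$ is concave in $F$. The set $U_\pi$ consists of all $F\ll P$.

**Theorem 2.** *Fix $P$, $H$, $R$ and $0<\varepsilon<1$. Let $T$ be differentiable on the convex set $\mathcal G=\{F_t:F\in U_R,\ 0\le t\le\varepsilon\}$. Let $k\ge0$, let $v$ be positive and continuous on $[0,R]$, and let $q\ge0$ be continuous on $(0,\varepsilon]$ with $tq^2(t)$ bounded. Suppose that for all $F\in U_R$ and $0<t\le\varepsilon$,*
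$$V(F)\le v(d(F,P)),\qquad (1-t)V(F_t)-V(F)\le t\,(k^2+q^2(t)).\tag{2.1}$$

(a) *With $L=\frac12\int_0^Rv(r)^{-1/2}dr$, we have*
$$|T(P_\varepsilon)-T(P)|\le\frac{\varepsilon}{1-\varepsilon}\,k\coth(kL)+\int_0^\varepsilon\frac{q(t)}{1-t}\,dt ,\tag{2.2}$$
*where $k\coth(kL)$ means $1/L$ if $k=0$.*

(b) *If $R=\pi$ and $k=0$, the first term on the right of (2.2) may be omitted.*

Thus an excess variance of order $t^\alpha$, with $0\le\alpha\le1$, allows a bias of order at most $\varepsilon^{(1+\alpha)/2}$. Only one $H$ occurs in the theorem, so with $H=\delta_x$ it compares the two curves at the same point $x$.

**Lemma 1.** *If $T$ is differentiable on a convex set $\mathcal G$ and $V\le w$ there, then*
$$|T(G)-T(G')|\le\pi\{w\,\rho(G,G')\}^{1/2}\qquad(G,G'\in\mathcal G).$$

*Proof.* Let $g,g'$ be densities with respect to a common measure, and put $g_s=(1-s)g+sg'$ for $0<s<1$. The function $h=(g'-g)/g_s$ satisfies $-1/(1-s)\le h\le1/s$. Hence
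$$\int h^2g_s\le\frac1s\int(g'-g)_++\frac1{1-s}\int(g-g')_+=\frac{\rho(G,G')}{s(1-s)} .$$
By (ii) and the Cauchy–Schwarz inequality, the derivative of $T$ along the segment is at most $\{w\rho(G,G')/(s(1-s))\}^{1/2}$ in absolute value. Integrate over $(0,1)$ and use (i) at the endpoints. ∎

*Proof of Theorem 2.* The idea is to look at a pair $(F,t)$ where the bias exceeds a comparison function by almost as much as possible. At such a pair, contamination can hardly reduce the variance contributed by the good observations. The variance contributed by the outliers then violates (2.1).

1\. By (2.1) there is a constant $w\ge\max v$ with $V\le w$ on $\mathcal G$, so Lemma 1 applies. In case (a) put
$$z(r)=k\coth\Big(\frac k2\int_r^Rv(y)^{-1/2}dy\Big),\qquad0\le r<R,$$
with the limiting value if $k=0$. Then $z(0)=k\coth(kL)$, and $z(r)\to\infty$ as $r\to R$. In case (b) put $z\equiv0$. In both cases $z$ is nonnegative, nondecreasing and continuously differentiable, and
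$$2v^{1/2}z'=z^2-k^2.\tag{2.3}$$

Fix $\sigma>0$ and define, on $U_R\times[0,\varepsilon]$,
$$J(F,t)=T(F_t)-T(F)-\frac t{1-t}\,z(d(F,P))-\int_0^t\frac{q(s)+\sigma}{1-s}\,ds .$$
It suffices to prove $J(P,\varepsilon)\le0$, since we may then let $\sigma\to0$ and also replace $T$ by $-T$. Assume that $J(P,\varepsilon)=m>0$.

2\. The space $\{F:F\ll P\}\times[0,\varepsilon]$ is complete for the metric $\rho(F,F')+|t-t'|$. By Lemma 1, $J$ is continuous and bounded above on its domain, and $T(F_t)-T(F)\le\pi(wt)^{1/2}$. On the set $S=\{J\ge m\}$ we therefore have
$$t\ge t_0:=m^2/(\pi^2w),\qquad t_0\,z(d(F,P))\le\pi w^{1/2}.$$
In case (a) the second inequality keeps $d(F,P)$ away from $R$. In case (b) the domain is the whole space. Hence $S$ is closed, and so complete.

Ekeland's (1974) principle states the following. If $J$ is upper semicontinuous and bounded above on a nonempty complete metric space, then for each $\eta>0$ there is a point $p$ with $J(p')\le J(p)+\eta\operatorname{dist}(p,p')$ for all $p'$. Choose $\eta$ so that
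$$0<\eta\le\sigma/2,\qquad 2\eta w^{1/2}<t_0\sigma^2/4 .\tag{2.4}$$
We obtain $(F,t)\in S$ with
$$J(F',t')\le J(F,t)+\eta\{\rho(F,F')+|t-t'|\}\tag{2.5}$$
for all $(F',t')\in S$. This also holds on the rest of $U_R\times[0,\varepsilon]$, where $J<m$.

From now on put $G=F_t$, $r=d(F,P)$ and $\tau=t/(1-t)$. Since $0<t<1$, the function $\Omega_G$ belongs to $L^2(F)$ and to $L^2(H)$.

3\. We first decrease $t$. The measure $H-F$ has a bounded density with respect to $G$. So (ii) gives $T(F_{t-s})=T(G)-sD+o(s)$, where
$$D=\int\Omega_G\,dH-\int\Omega_G\,dF .$$
Insert $(F,t-s)$ in (2.5) and let $s\downarrow0$. This yields
$$D\ge\frac{z(r)}{(1-t)^2}+\frac{q(t)+\sigma}{1-t}-\eta .$$
Hence $(1-t)D\ge z(r)/(1-t)+q(t)+\sigma/2$. All three terms are nonnegative, so
$$t(1-t)^2D^2\ge\tau z^2(r)+tq^2(t)+t\sigma^2/4 .\tag{2.6}$$

4\. Next we vary $F$. Write $\|\cdot\|$ for the norm of $L^2(F)$. Let $h$ be bounded with $\int h\,dF=0$, and put $F'=(1+sh)F$. For small $s>0$ we have $F'\in U_R$ and $\rho(F,F')\le s\|h\|$. The expansion
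$$\int(1+sh)^{1/2}dF=1-s^2\|h\|^2/8+O(s^3)$$
gives $d(F,F')=s\|h\|+o(s)$. By the triangle inequality and the monotonicity of $z$,
$$z(d(F',P))\le z(r)+sz'(r)\|h\|+o(s).$$

Moreover $F'_t=(1+s\tilde h)G$, where $\tilde h=(1-t)h\,dF/dG$ is bounded and has mean zero under $G$. Insert $(F',t)$ in (2.5), apply (ii) at $G$ and at $F$, and let $s\downarrow0$. We find
$$\int\{(1-t)\Omega_G-\Omega_F\}\,h\,dF\le\lambda\|h\|,\qquad\lambda:=\tau z'(r)+\eta .$$
Such $h$ are dense among the functions of mean zero in $L^2(F)$. Therefore
$$\Big\|(1-t)\Big(\Omega_G-\int\Omega_G\,dF\Big)-\Omega_F\Big\|\le\lambda .$$
Now use $\|a+e\|^2\ge\|a\|^2-2\|a\|\,\|e\|$ with $a=\Omega_F$. Together with (2.1) and (2.3) this gives
$$\begin{aligned}(1-t)^2\operatorname{Var}_F\Omega_G&\ge V(F)-2\lambda v(r)^{1/2}\\&\ge V(F)-\tau(z^2(r)-k^2)-2\eta w^{1/2}.\end{aligned}\tag{2.7}$$

5\. The variance of $\Omega_G$ under the mixture $G$ decomposes as
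$$V(G)=(1-t)\operatorname{Var}_F\Omega_G+t\operatorname{Var}_H\Omega_G+t(1-t)D^2 .$$
Drop the middle term, multiply by $1-t$, and insert (2.6) and (2.7). The terms in $z^2$ cancel, leaving
$$(1-t)V(G)-V(F)\ge\tau k^2+tq^2(t)+t\sigma^2/4-2\eta w^{1/2}.$$
By (2.4) and $\tau\ge t\ge t_0$, the right side exceeds $t(k^2+q^2(t))$. This contradicts (2.1). ∎

Definition 2 does not ask for a bound on $V$, and it places no direct restriction on what happens when mass is removed. A local bound nevertheless follows.

**Lemma 2.** *If $T$ is V-robust near $P$, then $V$ is bounded on $U_R$ for some $R>0$.*

*Proof.* Let $r$ and $C$ be as in Definition 2. If the assertion fails, there are distributions $F^{(j)}=f_jP$ with $V(F^{(j)})\to\infty$ and $\sum_j\rho(F^{(j)},P)<r$. Put $f=\min(1,\inf_jf_j)$ and $t=1-\int f\,dP$. Then
$$0<t\le\sum_j\int(1-f_j)_+\,dP<r .$$
The distribution $F=fP/(1-t)$ satisfies $P\ge(1-t)F$, so $\rho(F,P)\le t<r$. Also $F^{(j)}\ge(1-t)F$, so $F^{(j)}=(1-t)F+tH_j$ for some $H_j\in\mathcal P$. By (1.2), every $V(F^{(j)})$ is at most the finite number $V(F)+Ct(1+V(F))$, a contradiction. ∎

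*Proof of Theorem 1.* By Lemma 2, choose $R\le2r$ and a constant $v>0$ with $V\le v$ on $U_R$. Every $F\in U_R$ has $\rho(F,P)<r$. So for every $H$ and every $\varepsilon\le r$, Theorem 2 applies with $k^2=C(1+v)$ and $q=0$. Letting $\varepsilon\to0$ in (2.2) gives $\gamma^*(T,P)\le k\coth(kL)<\infty$. ∎

**Corollary 1.** *Let $T$ be differentiable on $\{G:\rho(G,P)<r\}$, where $0<r\le1$. Suppose that on this ball $V\le v$ and (1.3) holds, with $v>0$ and $\kappa>1$. Then*
$$\gamma^*(T,P)\le\{(\kappa-1)v\}^{1/2}\coth\{r(\kappa-1)^{1/2}\}.$$

*Proof.* Take $R<2r$ and $\varepsilon<r-R/2$. By (1.3),
$$(1-t)V(F_t)-V(F)\le v\{(1-t)^{1-\kappa}-1\}.$$
So (2.1) holds with $k^2=(\kappa-1)v$ and $q^2(t)$ a constant multiple of $t$. Divide (2.2) by $\varepsilon$, let $\varepsilon\to0$, and then let $R\to2r$. ∎

This is (1.1) for general functionals, with a factor that accounts for the size of the neighbourhood. The next corollary shows that the constants in (2.1) cannot be independent of the dimension.

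**Corollary 2.** *Let $P$ be the standard normal distribution on $\mathbb R^p$. Let $T$ be an $\mathbb R^p$-valued functional that is Fisher-consistent for location to first order, that is, $\int\Omega_P(x)x^{\mathsf T}dP=I$. Suppose that for every unit vector $a$ and every $H$, the functional $a^{\mathsf T}T$ satisfies the assumptions of Theorem 2 with $q=0$ and the same constants $k,v,R$. Then*
$$k\ge p^{1/2}-2v^{1/2}/R .$$

*Proof.* Apply (2.2) to a countable dense set of unit vectors, and use $\coth y\le1+1/y$. This gives $|\Omega_P|\le k+2v^{1/2}/R$ almost everywhere. On the other hand, $p=\int x^{\mathsf T}\Omega_P\,dP\le p^{1/2}\operatorname{ess\,sup}|\Omega_P|$. ∎

At a fixed sample size no smoothness is needed. Let $T_n$ be any bounded measurable symmetric function of $n$ independent observations. Put $W(F)=n\operatorname{Var}_FT_n$, and let
$$\hat T_n=\sum_iE_F(T_n\mid X_i)-(n-1)E_FT_n$$
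be its linear projection.

**Corollary 3.** *Fix $H$. Suppose that for all $F\in U_R$ and $0<t\le\varepsilon<1$,*
$$W(F)\le v,\qquad nE_F(T_n-\hat T_n)^2\le N,\qquad(1-t)W(F_t)-W(F)\le k^2t ,$$
*where $v>0$ and $k\ge0$. Then*
$$|E_{P_\varepsilon}T_n-E_PT_n|\le\frac{\varepsilon}{1-\varepsilon}\,k\coth\frac{kR}{2v^{1/2}}+2N^{1/2}\tanh^{-1}(\varepsilon^{1/2}).$$

*Proof.* The functional $T(F)=E_FT_n$ is differentiable on $\mathcal P$, with $\Omega_F(x)=n\{E_F(T_n\mid X_1=x)-T(F)\}$. By orthogonality, $W=V+nE(T_n-\hat T_n)^2$ at every distribution. Hence (2.1) holds with $q^2(t)=N/t$. ∎

Both terms of (2.2) are sharp. Take the sample space $\{0,1,2\}$, let $P$ be uniform on $\{0,1\}$, and let $H=\delta_2$. The functional $T(F_t)=\int_0^tq(s)(1-s)^{-1}ds$ gives equality in (b).

For the first term, let $R<R'<\pi/2$ and write $F\{1\}=\sin^2(\pi/4+s/2)$ for $F\ll P$, so that $d(F,P)=|s|$. Put
$$T(F_t)=s-tz(s),\qquad z(s)=k\coth(k(R'-s)/2).$$
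The Fisher information for $(s,t)$ is diagonal, with entries $1-t$ and $1/(t(1-t))$. Hence $V(F)=1$ and
$$(1-t)V(F_t)-V(F)=(1-tz')^2-1+t(1-t)^2z^2\le t(k^2+tz'^2).$$
So (2.1) holds on $U_R$ with $v=1$ and $q^2(t)=O(t)$, while the bias equals $\varepsilon k\coth(kR'/2)$. Since $R'$ may be arbitrarily close to $R=2L$, the coefficient $k\coth(kL)$ cannot be lowered.

We now show that Theorem 1 fails if the bound is required on too few distributions.

*Example 1: a bound at the model is not enough.* Let $M$ be the location M-functional with $\psi=\tanh$, let $\Omega^M_F$ be its influence curve, and let $\mu$ be the mean. Fix a number $v$ larger than the variance of $M$ at $\Phi$. For $F$ close to $\Phi$ with a finite second moment, the quadratic equation
$$\int\{(1-\lambda)\Omega_F^M(x)+\lambda(x-\mu(F))\}^2dF(x)=v$$
has exactly one positive root $\lambda(F)$. Put $T=M+\lambda(\mu-M)$. This functional is translation equivariant and Fisher-consistent.

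At symmetric $F$ we have $\mu=M$, so the influence curve of $T$ is the expression in braces, and $V(F)=v$. Hence the CVC at $\Phi$, as defined by Rousseeuw (1981), vanishes identically. But $\lambda(\Phi)>0$, so the influence curve is unbounded.

*Example 2: a bound on a gross-error neighbourhood is not enough.* Let $g$ be the density of the absolutely continuous part of $G$, and put
$$m(G)=\int x\{g(x)\phi(x)\}^{1/2}dx,\qquad T=2\arcsin m .$$
Applying the Cauchy–Schwarz inequality on each half-line gives $|m|\le2^{-1/2}$. Suppose $G\ge c\Phi$ for some $c>0$. Differentiation under the integral sign gives
$$\Omega_G(x)=\frac{x\{\phi(x)/g(x)\}^{1/2}-m}{(1-m^2)^{1/2}},$$
where the first term of the numerator is read as $0$ on the singular part of $G$. Therefore $V\equiv1$ on every gross-error neighbourhood of $\Phi$, although $\Omega_\Phi(x)=x$. Condition (1.2) fails here at distributions from which some region has been emptied. Total variation neighbourhoods contain such distributions, whereas gross-error neighbourhoods do not.

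## 3. Optimal V-robustness among General Functionals

Example 1 also shows that a bound on the CVC at the model costs essentially no efficiency once we leave the M-estimators. Indeed, replacing $\tanh x$ by $\tanh(x/b)$ with large $b$ allows $v$ to be arbitrarily close to $1$. A meaningful extremal problem therefore needs a uniform bound. We solve the problem exactly when the bound is imposed at all distributions.

Let $\mathcal T$ be the class of functionals that are differentiable on $\mathcal P$ and have bounded $V$. For $T\in\mathcal T$ put
$$K(T)=\sup_{F,\,H,\,0<t<1}\frac{(1-t)V(F_t)-V(F)}{t}.$$
This is the uniform counterpart of the quantity $(\kappa^*-1)V$ in (1.1). Taking $F=H=\delta_x$ shows that $K(T)\ge0$.

**Lemma 3.** *Let $\psi$ be measurable with $|\psi|\le c$, where $c>0$, and put $m(F)=\int\psi\,dF$. Let $\Gamma>0$, and let $u:\mathbb R\to\mathbb R$ have Lipschitz constant at most $1/\Gamma$ and satisfy $u(y)\ge(c+|y|)/\Gamma$. Then*
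$$T(F)=\int_0^{m(F)}\frac{dy}{u(y)}$$
*belongs to $\mathcal T$, and $K(T)\le\Gamma^2$.*

*Proof.* The functional is differentiable with $\Omega_G=(\psi-m(G))/u(m(G))$, and $|\Omega_G|\le\Gamma$ everywhere. Fix $F$ and $H$. The function $t\mapsto(1-t)V(F_t)$ is Lipschitz. Writing $G=F_t$, its derivative is, for almost all $t$,
$$\int\Omega_G^2\,dH-2V(G)-2V(G)\,(1-t)\frac{d}{dt}\log u(m(F_t)).$$
Since $(1-t)\,dm(F_t)/dt=m(H)-m(G)$, we have
$$\Big|(1-t)\frac d{dt}\log u(m(F_t))\Big|\le\frac1\Gamma\Big|\int\Omega_G\,dH\Big|\le1 .$$
So the derivative is at most $\int\Omega_G^2\,dH\le\Gamma^2$, and integration gives the assertion. ∎

**Theorem 3.** *Every $T\in\mathcal T$ satisfies $\gamma^*(T,P)^2\le K(T)$ at every $P$. Conversely, let $\int\psi\,dP=0$ and $0<\Gamma=\operatorname{ess\,sup}|\psi|<\infty$. Then*
$$\min\{K(T):T\in\mathcal T,\ \Omega_P=\psi\}=\Gamma^2 .$$

*Proof.* If $K(T)<\infty$, apply Theorem 2(b) with $q\equiv K(T)^{1/2}$. For all $H$ and $\varepsilon$ this gives
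$$|T(P_\varepsilon)-T(P)|\le K(T)^{1/2}\log\frac1{1-\varepsilon}.$$
The first assertion follows, and so does $K(T)\ge\Gamma^2$ whenever $\Omega_P=\psi$.

Now choose a version of $\psi$ bounded by $\Gamma$ everywhere, and apply Lemma 3 with $c=\Gamma$ and $u(y)=1+|y|/\Gamma$. The resulting functional is
$$T=\Gamma\operatorname{sign}(m)\log(1+|m|/\Gamma).$$
It has $\Omega_P=\psi$ and $K(T)\le\Gamma^2$. ∎

Let $P$ belong to a parametric model with square integrable score vector $\Lambda$. Consider a real parameter of interest whose gradient at $P$ is $a\neq0$. We call $T$ *Fisher-consistent to first order* if $\int\Omega_P\Lambda\,dP=a$. The extremal problem of Hampel (1968) is to minimize $\int\psi^2dP$ subject to
$$\int\psi\,dP=0,\qquad\int\psi\Lambda\,dP=a,\qquad|\psi|\le\Gamma .\tag{3.1}$$

**Corollary 4.** *In any such model, consider the functionals $T\in\mathcal T$ that are Fisher-consistent to first order and satisfy $K(T)\le\Gamma^2$. The influence curves at $P$ of those that minimize $V(P)$ are exactly the solutions of Hampel's problem.*

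*Proof.* By Theorem 3, the influence curves at $P$ of the competing functionals are, up to null sets, exactly the functions satisfying (3.1). ∎

For normal location, put $\psi_b(x)=\max(-b,\min(x,b))$, $A=\int\psi_b^2\,d\Phi$, $B=2\Phi(b)-1$ and $\Gamma=b/B$. Under (3.1), the integrals $\int\psi^2d\Phi$ and $\int(\psi-x/B)^2d\Phi$ differ by a constant. Pointwise minimization shows that Huber's curve $\psi_b/B$ is the unique solution. At the optimum,
$$1+K(T)/V(\Phi)=1+b^2/A ,$$
which is the sensitivity that Rousseeuw (1981, Sect. 3) found to be optimal among M-estimators.

In this model, exact Fisher-consistency on a short interval costs arbitrarily little. Take $\psi=\psi_b/B$ and $c=b/B$, and put $\mu(\theta)=m(\Phi(\cdot-\theta))$. Then $\mu'$ is positive, even and decreasing in $|\theta|$, with $\mu'(0)=1$ and $\mu''(0)=0$. For $\theta_0>0$ put $\Gamma'=(c+\mu(\theta_0))/\mu'(\theta_0)$. Define $u(\mu(\theta))=\mu'(\theta)$ for $|\theta|\le\theta_0$, and $u(y)=(c+|y|)/\Gamma'$ elsewhere. For small $\theta_0$, Lemma 3 applies with $\Gamma'$ in place of $\Gamma$. The resulting functional has Huber's influence curve at $\Phi$ and is Fisher-consistent on $[-\theta_0,\theta_0]$, and $\Gamma'\to b/B$ as $\theta_0\to0$.

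The members of $\mathcal T$ are bounded, by Lemma 1, so they cannot be translation equivariant. Equivariant functionals are covered by Theorem 2(a) instead. If such a functional is Fisher-consistent to first order and satisfies the assumptions of that theorem at $\Phi$ for all $H$ with $q=0$, then $V(\Phi)\ge A/B^2$ whenever $b/B\ge k\coth(kL)$. We do not claim that this last bound is attained.

*Remark.* For smooth M-estimators in any parametric model, it suffices to bound the change of variance at the model distributions. Let $\psi(x,\theta)\in\mathbb R^p$ be continuously differentiable in $\theta$ with Jacobian $\dot\psi$, and normalized so as to be the influence curve at $P_\theta$. Assume that the sandwich formula for the covariance matrix $V$ may be differentiated under the integral sign. Its derivative at $P_\theta$ towards $\delta_x$ is then
$$C(x,\theta)=V+\psi\psi^{\mathsf T}+\dot\psi V+V\dot\psi^{\mathsf T}+\mathcal L_\theta\psi ,$$
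where $\mathcal L_\theta$ is a linear map from vectors to matrices that does not depend on $x$ (compare Zhelonkin, 2013, and Avella-Medina, 2021).

Suppose that for $|\theta-\theta_0|\le r$ we have $C-V\le k^2I$ and, in operator norm, $\|V\|\le v$ and $\|\mathcal L_\theta y\|\le l|y|$. Then
$$|\psi(x,\theta_0)|\le k+l+2v/r .$$

To see this, fix $x$, put $\Delta=r-|\theta-\theta_0|$, and maximize $\Delta|\psi|$ over the ball. At a positive maximum, the unit vector $a=\psi/|\psi|$ satisfies $|a^{\mathsf T}\dot\psi|\le|\psi|/\Delta$. The inequality $a^{\mathsf T}(C-V)a\le k^2$ then gives
$$|\psi|^2\le k^2+(l+2v/\Delta)|\psi| .$$
So $\Delta|\psi|\le r(k+l)+2v$ at the maximum, and hence also at $\theta_0$, where $\Delta=r$. For an odd $\psi$ in a symmetric location model, $l=0$ and $r$ is arbitrary, and we recover (1.1).
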